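# Optimal rates of stochastic approximation with a hidden perturbation on the input

Claude

*Autonomous unpublished manuscript*

**Abstract**

The root of a scalar regression function is sought from $n$ sequential measurements. The function has Hölder smoothness $p>2$, and its slope lies between two positive constants. Every input is displaced by an unobserved centred perturbation bounded by a known small number $h$. Every output contains additive centred sub-Gaussian noise. The two sequences are i.i.d. and independent of each other, and both laws are unknown. We prove that the minimax root mean square error has the exact order
$$h^p+\max_{j\in\mathbf Z,\ 0\le j<p/2}\big(n^{-(p-2j)/2}\,h^{2j^2}\big)^{1/(p-j)} .$$
Thus the order $n^{-1/2}$ is attainable only for $h=O(n^{-1/4})$, however large $p$ is. If either law is known, it is attainable up to $h=n^{-1/(2p)}$. For the minimum point of a strongly convex function of smoothness $p$, the usual order is attained up to this larger amplitude with both laws unknown.

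*Key words:* stochastic approximation, input perturbation, minimax lower bound, Berkson errors, cumulants.

## 1 Introduction

Robbins and Monro [1] showed how to find the root $\theta$ of an increasing function $M$ from noisy values at points chosen by the experimenter. Kiefer and Wolfowitz [2] treated the extremum point. For a function of smoothness $p$, Polyak and Tsybakov [3] obtained the optimal error $n^{-(p-1)/(2p)}$ in the second problem. Their method displaces the input at random and weights the response by a kernel.

Granitchine and Portnov [4] carried this device over to the root. Their recursion uses the statistic
$$K_0(\zeta_n)\,Y(x_n+h_n\zeta_n),\qquad h_n\asymp n^{-1/(2p)},$$
and they state that its error has order $n^{-1/2}$. So smoothness lets a root-finding algorithm tolerate a perturbation much larger than its final error. The statistic needs two pieces of information: the value of the perturbation, and its law, from which $K_0$ is built. We ask how much of this information can be given up.

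An unobserved displacement of the input is known as a Berkson error [5]. Dupač and Král [6] studied the Robbins–Monro process under such errors. For centred errors of size $h$, that process has a bias of order $h^2$ in general. Ramdas, Póczos, Singh and Wasserman [7] found sequential minimax rates for binary responses, with a known uniform error and a locally antisymmetric regression function. The nonparametric method of Delaigle, Hall and Qiu [8] also uses a known error law.

Unknown laws have been treated with the help of other information. Wang [9] uses conditional moments of the response in a parametric model, and Schennach [10] uses an instrumental variable. Evdokimov and Zeleneev [11] reduce the bias from small errors by means of an instrument, in a different measurement model. None of these works gives a rate for a nonparametric function when both laws are unknown and there is no side information.

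In this paper we find that rate up to constant factors, for a small perturbation whose law stays fixed during the experiment. It passes through $\lceil p/2\rceil+1$ different regimes as $h$ grows. At the amplitude $h=n^{-1/(2p)}$ suggested by [4], the best error is $n^{-\beta_p}$, where $\beta_p<1/2$ and $\beta_p\to\sqrt2-1$ as $p\to\infty$. The uncorrected bias at this amplitude is $n^{-1/p}$.

Section 2 gives the assumptions and the kernels. Section 3 proves the lower bound for all sequential procedures. Section 4 attains it by a recursion of the type used in [4], with a kernel learned from the data.

## 2 Correcting kernel

Let $p=l+\alpha>2$, where $l$ is an integer and $0<\alpha\le1$. Fix positive constants $L$, $\sigma$ and $s^-<s^+$, and put $\Theta=[-1,1]$. All regression functions satisfy, on $\mathbf R$,
$$|M^{(a)}|\le L\quad(2\le a\le l),\qquad |M^{(l)}(x)-M^{(l)}(y)|\le L|x-y|^\alpha. \tag{1}$$
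We consider two classes of such functions.

- In $\mathcal M_0$, we have $s^-\le M'\le s^+$ and $M(\theta)=0$ for some $\theta\in\Theta$.
- In $\mathcal M_1$, we have $M''\ge s^-$, $M'(\theta)=0$ and $|M(\theta)|\le L$ for some $\theta\in\Theta$.

The measurements are
$$Y_i=M(X_i+Z_i)+\xi_i,\qquad i=1,\dots,n .$$
The point $X_i$ may depend on earlier measurements and on the experimenter's own randomization. All the variables $Z_i,\xi_i$ are independent and unobserved. The $Z_i$ have a common law $\psi$, and the $\xi_i$ have a common law $\nu$. These laws are *admissible*, meaning that
$$|Z|\le h,\qquad EZ=0,\qquad E\xi=0,\qquad E\exp(\xi^2/\sigma^2)\le2 .$$
The numbers $n,h,p,L,s^\pm,\sigma$ are known. Throughout, $0<h\le h_0$. The small constant $h_0$, the positive constants $c,C$, and the constants in $O(\cdot)$ depend only on $p,L,s^\pm,\sigma$. We write $\iota=\sqrt{-1}$.

Let $\tilde\psi$ be an admissible guess for $\psi$. Let $\tilde Z\sim\tilde\psi$, let $\zeta$ be independent and uniform on $[-1,1]$, and let $h\le\delta\le1$. Define polynomials $K_0,K_1$ of degree at most $l^2$ by
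$$E\,K_q(\zeta)(\zeta+\tilde Z/\delta)^a=\mathbf 1_{\{a=q\}},\qquad 0\le a\le l^2. \tag{2}$$
This is a triangular system for the numbers $EK_q(\zeta)\zeta^a$, with unit diagonal and bounded entries. Hence $K_q$ exists and $|K_q|\le C$ on $[-1,1]$. For $\tilde Z=0$ these are Legendre kernels as in [3], [4]. In general they are polynomial analogues of deconvolution kernels [12].

For $K_0$ we always take $\delta=h$. Define a signed measure $\chi=\chi_{\tilde\psi}$ by $\int f\,d\chi=EK_0(\zeta)f(h\zeta)$. Then
$$\int f\,d(\chi*\tilde\psi)=f(0)\quad\text{for polynomials } f \text{ of degree at most } l^2. \tag{3}$$
The effect of a wrong guess is described by the measure $R=\chi*\psi$, which is supported in $[-2h,2h]$ and has bounded total variation. Put
$$c_i=\int z^i\,dR,\qquad c_*=\max_{2\le i\le l}|c_i|,\qquad \Gamma_k(x)=\int\big(M(x+z)-M(x)\big)^k\,R(dz).$$
We have $c_0=1$, $c_1=0$ and $c_i=O(h^i)$.

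For $q=0,1$ consider the recursion
$$X_i=x_i+\delta\zeta_i,\qquad x_{i+1}=P_\Theta\Big\{x_i-\frac{2}{s^-i}\,\delta^{-q}K_q(\zeta_i)Y_i\Big\},\qquad x_1=0, \tag{4}$$
where $P_\Theta$ is the projection on $\Theta$ and the $\zeta_i$ are independent copies of $\zeta$.

**Lemma 1.** *Let $N\ge2$.*

*1) If $M\in\mathcal M_0$ and $q=0$, then $E(x_{N+1}-\theta)^2\le C(\sup_\Theta\Gamma_1^2+N^{-1})$.*

*2) If $M\in\mathcal M_1$ and $q=1$, then $E(x_{N+1}-\theta)^2\le C\delta^{-2}(\delta^{2p}+c_*^2+N^{-1})$.*

*Proof.* Given the past, the statistic $\delta^{-q}K_q(\zeta_i)Y_i$ has second moment at most $C\delta^{-2q}$. Let $B$ bound the difference between its mean and $M^{(q)}(x_i)$. For $q=0$ we can take $B=\sup_\Theta|\Gamma_1|$.

By (3), for $2\le i\le l$,
$$c_i=\sum_{a=2}^i\binom ia(EZ^a-E\tilde Z^a)\int v^{i-a}d\chi .$$
Hence $|EZ^a-E\tilde Z^a|\le Cc_*$ for $a\le l$. Taylor's formula and (2) now allow $B=C(\delta^p+c_*)/\delta$ for $q=1$.

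Since $(x-\theta)M^{(q)}(x)\ge s^-(x-\theta)^2$, the numbers $u_i=E(x_i-\theta)^2$ satisfy
$$u_{i+1}\le(1-2/i)u_i+CB^2/i+C\delta^{-2q}/i^2 .$$
Multiply by $i(i-1)$ and sum over $2\le i\le N$. ∎

## 3 Lower bound for the rate of convergence

Let $J$ be the largest integer below $p/2$. Note that $2\le J+1\le 2J\le l$. For $\varepsilon>0$ and $0\le j\le J$ put
$$\omega_j=(h^{2j}/\varepsilon)^{1/(p-j)},\qquad r_j=\varepsilon\omega_j^{\,j}=h^{2j}\omega_j^{\,2j-p}=\big(\varepsilon^{p-2j}h^{2j^2}\big)^{1/(p-j)}, \tag{5}$$
$$r(\varepsilon,h)=h^p+\max_{0\le j\le J}r_j .$$

**Theorem 1.** *Under the conditions of Section 2, for every $n\ge1$, every sequential design and every estimate $\hat\theta$,*
$$\sup_{M\in\mathcal M_0,\ \psi,\ \nu}E(\hat\theta-\theta)^2\ge c\,r(n^{-1/2},h)^2 .$$
*This remains true if the admissible laws $\psi,\nu$ are required to be symmetric.*

For linear $M$, a random term can be moved from the input to the output without changing the data. Such exchanges are classical in linear models with errors in variables [13]. We construct two laws whose exchange also nearly conceals a change in an oscillating part of $M$.

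*Proof.* Put $\varepsilon=n^{-1/2}$. After rescaling $Y$ we may assume $s^-<1<s^+$. Let $\xi_0\sim N(0,\sigma^2/16)$. The sum of $\xi_0$ and an independent admissible perturbation is an admissible noise.

We use the two-point bound [14, Theorem 2.2]. If the Kullback–Leibler divergence between the laws of all data in two models is at most $C$, then the larger of the two mean square errors is at least $c$ times the squared distance between the roots. By the chain rule, it suffices to bound the divergence for one measurement by $C/n$, uniformly in the design point.

The functions $x$ and $x-\varepsilon$, with $Z=0$ and $\xi=\xi_0$, give the term $r_0=\varepsilon$.

For the other terms let $M_a(x)=x+a\cos\omega x$ and $A=\beta\omega^{-p}$, where $\omega\ge1$ and $\beta$ is a small constant. For $|a|\le2A$ we have $M_a\in\mathcal M_0$. Its root satisfies $|\theta(a)|\le2A$, and implicit differentiation gives $\theta'(a)\le-1/2$.

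Take $\omega=\pi/h$, and let $Z^*=\pm h$ with equal probabilities. Then
$$M_A(x+Z^*)+\xi_0=M_{-A}(x)+(Z^*+\xi_0).$$
These two models produce identical data, which gives the term $h^p$.

Now fix $1\le j\le J$, and put $\omega=\omega_j$, $\tau=h\omega$. If $\omega<1$, then $r_j\le r_0$. If $\tau$ exceeds a fixed constant $\tau_0$, then $r_j\le Ch^p$. So we assume $\omega\ge1$ and $\tau\le\tau_0$, with $\tau_0$ small.

*A polynomial.* We claim that for small $|\gamma|$ there is an even polynomial $P$ of degree exactly $2j$, depending continuously on $\gamma$, such that
$$P(0)=0,\qquad s^j\ \text{ divides }\ P(s+1)-(1+\gamma)P(s)-1. \tag{6}$$
These are $j$ linear equations for $j$ coefficients, so it suffices to check nonsingularity and the degree at $\gamma=0$.

The polynomial $\Delta(s)=P(s+1)-P(s)$ has degree at most $2j-1$, and $\Delta(-1-s)=-\Delta(s)$. If $s^j$ divides $\Delta$, then so does $(s+1)^j$, whence $\Delta=0$ and $P=0$. Thus the system is nonsingular.

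For its solution, $\Delta(0)=1$ and $\Delta(-1)=-1$. So $\Delta'$ is nonzero and is divisible by $s^{j-1}(s+1)^{j-1}$. Therefore $\deg P=2j$.

*Two laws.* Write $P(s)=\sum_{a=1}^j(-1)^ab_as^{2a}$. Take $\gamma=\eta\tau^{2j}$, where $\eta$ is a small nonzero constant with the sign that $b_j$ has at $\gamma=0$. On $[-1,1]$ let $f_0$ be the density proportional to $(1-u^2)^{2j}$, and put
$$f_1=f_0+\eta\sum_{a=1}^jb_a\tau^{2j-2a}f_0^{(2a)} .$$
Since $f_0^{(2j)}(\pm1)>0$, the added term is positive in fixed neighbourhoods of $\pm1$ when $\tau_0$ is small. Elsewhere its modulus is below $f_0$ when $|\eta|$ is small. Hence $f_1\ge0$.

The derivatives of $f_0$ of order below $2j$ vanish at $\pm1$, so integration by parts produces no boundary terms. It follows that $f_1$ is a symmetric density. Moreover, independent variables $Z^{(0)},Z^{(1)}$ with densities $f_0(z/h)/h$, $f_1(z/h)/h$ have characteristic functions $\phi$ and $Q\phi$, where
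$$Q(t)=1+\gamma P(t/\omega).$$
Put $\lambda=1+\gamma$. By (6) and evenness,
$$|Q(t\pm\omega)-\lambda Q(t)|\le C|\gamma|\omega^{-j}(1+|t|)^{2j}. \tag{7}$$

*Two models.* Compare
$$Y=M_{\lambda A}(x+Z^{(0)})+(Z^{(1)}+\xi_0)\qquad\text{and}\qquad Y=M_A(x+Z^{(1)})+(Z^{(0)}+\xi_0).$$
By (5), their roots differ by at least $|\gamma|A/2\ge cr_j$.

Write the responses as $x+W_0+\xi_0$ and $x+W_1+\xi_0$, so that $|W_0|,|W_1|\le1$. Let $g_m(v)$ be the Fourier coefficients of $y\mapsto e^{\iota v\cos y}$. With $v=tA$,
$$Ee^{\iota tW_0}-Ee^{\iota tW_1}=\phi(t)\sum_{m\in\mathbf Z}e^{\iota m\omega x}\phi(t+m\omega)\big[Q(t)g_m(\lambda v)-Q(t+m\omega)g_m(v)\big]. \tag{8}$$
Split the coefficients according to the identity
$$e^{\iota v\cos y}=1+\iota v\cos y-v^2\cos^2y\int_0^1(1-u)e^{\iota uv\cos y}du .$$
The first term cancels in (8). By (7), the second contributes at most $C|\gamma|A\omega^{-j}(1+|t|)^{C}$.

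The coefficients $\bar g_m$ of the third term satisfy, by integration by parts in $y$,
$$|\bar g_m(v)|+|v\bar g_m'(v)|\le Cv^2(1+|v|)^C(1+|m|)^{-2j-2}.$$
Also $|Q(t+m\omega)-Q(t)|\le C|\gamma|(1+|t|)^{2j}(1+|m|)^{2j}$ and $|\lambda-1|=|\gamma|$. So the third term contributes at most $C|\gamma|A^2(1+|t|)^C$.

We have $A\le\omega^{-j}$ and $|\gamma|A\omega^{-j}\le h^{2j}\omega^{j-p}=\varepsilon$. Hence the modulus of (8) is at most $C\varepsilon(1+|t|)^C$, uniformly in $x$.

Let $\varphi$ be the density of $\xi_0$. Multiply $w\mapsto\varphi(y-w)$ by a fixed smooth cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. Any fixed number of derivatives of the product are bounded by $Ce^{C|y|}\varphi(y)$. Fourier inversion therefore shows that the two densities of $Y-x$ differ at $y$ by at most $C\varepsilon e^{C|y|}\varphi(y)$.

Both densities are at least $ce^{-C|y|}\varphi(y)$. Their chi-square divergence, and hence their Kullback–Leibler divergence, is at most $C\varepsilon^2=C/n$. ∎

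## 4 Adaptive choice of the kernel

**Theorem 2.** *Under the conditions of Section 2 there are procedures with $n$ measurements for which the following bounds hold, uniformly over the class and the admissible laws.*

*1) If $M\in\mathcal M_0$ and both laws are unknown, then*
$$E(\hat\theta-\theta)^2\le C\,r(n^{-1/2},h)^2 .$$

*2) If $M\in\mathcal M_0$ and either $\psi$ or $\nu$ is known, then*
$$E(\hat\theta-\theta)^2\le C(n^{-1}+h^{2p}).$$

*3) If $M\in\mathcal M_1$ and both laws are unknown, then*
$$E(\hat\theta-\theta)^2\le C(n^{-(p-1)/p}+h^{2p-2}).$$

Half of the measurements are used to choose $\tilde\psi$, and the rest to run (4). As in [9], we fit conditional moments of the response. The noise adds an unknown constant to every cumulant of order at least two, so only the variation of these cumulants in $x$ can be used.

**Lemma 2.** *For either class, at most $n/2$ measurements suffice to choose an admissible $\tilde\psi$ with the following property. There are random numbers $\rho_2,\dots,\rho_l$ and $\varepsilon\ge n^{-1/2}$ such that $E\varepsilon^2\le C/n$ and*
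$$|\Gamma_k(x)-\rho_k|\le\varepsilon+Ch^{k-1}\big(h^p+|\Gamma_1(x)|\big),\qquad |x|\le2,\quad 2\le k\le l. \tag{9}$$
*If $\nu$ is known, this can be achieved with all $\rho_k=0$.*

*Proof.* Always $\Gamma_k=O(h^k)$ on $[-2,2]$. So if $h\le n^{-1/4}$, or if $n$ is below a constant, we can take $\tilde Z=0$, $\rho_k=0$ and $\varepsilon=Cn^{-1/2}$. Otherwise put
$$b=n^{-1/(2p+2)},\qquad u=h^p+b^p\le2h .$$

Call a pair consisting of a function from the class and an admissible perturbation law a *candidate*. For a candidate $(M,\psi)$ let $\kappa_k(x)$ be the $k$-th cumulant of $M(x+Z)$, and let $g=\kappa_1$. Then $g$ satisfies (1), and $\kappa_k=O(h^k)$ on $[-4,4]$ for $k\ge2$.

For measurability, every selection below takes the first suitable term of a fixed sequence of candidates. This sequence is dense for uniform convergence of $\kappa_1,\dots,\kappa_l$ on $[-4,4]$. If no term is suitable, set $\tilde Z=0$.

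*First stage.* Divide $n/4$ measurements equally, up to rounding, among the nodes of a uniform grid on $[-4,4]$ with mesh of order $b$. With probability at least $1-Cb^{-1}e^{-c/b}\ge1-C/n$, all the averages are within $b^p$ of the true $g$. Outside this event take $\varepsilon=C$ and $\rho_k=0$. From now on we work on the event.

Retain the candidates whose $g$ is within $2b^p$ of all the averages, and let $g_0$ be the mean function of one of them. Lagrange interpolation at $l+1$ neighbouring nodes gives $|g-g_0|\le Cb^p$ on $[-4,4]$ for every retained candidate.

Apply (3) with the candidate's own law. For $|x|\le3$ and $|z|\le h$,
$$M(x+z)=\int g(x+z+v)\,\chi_\psi(dv)+O(h^p)=g_0(x)+\sum_{a=1}^lg_0^{(a)}(x)\pi_a(z)+O(u),$$
where $\pi_a(z)=\int(z+v)^a\chi_\psi(dv)/a!=O(h^a)$.

Let $\mathcal V$ be the space of functions on $[-3,3]$ that are polynomials of degree at most $l$ in $g_0',\dots,g_0^{(l)}$. Cumulants of order at least two are multilinear and invariant under shifts. Thus, for every retained candidate,
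$$\operatorname{dist}(\kappa_k,\mathcal V)\le Ch^{k-1}u,\qquad 2\le k\le l, \tag{10}$$
in the uniform norm. The space $\mathcal V$ contains the constants and has dimension $q\le C$.

*Second stage.* Choose $y_1,\dots,y_q\in[-3,3]$ to maximize the modulus of the evaluation determinant of a basis of $\mathcal V$. By Cramer's rule,
$$\sup_{[-3,3]}|f|\le q\max_s|f(y_s)|,\qquad f\in\mathcal V. \tag{11}$$
Make $\lfloor n/(4q)\rfloor$ measurements at each $y_s$, and form the sample cumulants $\hat\kappa_k(y_s)$, $2\le k\le l$. They estimate $\kappa_k(y_s)$ plus the $k$-th cumulant of $\nu$. Let $\varepsilon_0$ be their largest error plus $n^{-1/2}$. They are polynomials in sample moments of uniformly sub-Gaussian variables, so $E\varepsilon_0^2\le C/n$.

Select a retained candidate $(\tilde M,\tilde\psi)$ that minimizes, to within $n^{-1/2}$,
$$\max_{k,s}\big|(\hat\kappa_k-\tilde\kappa_k)(y_s)-(\hat\kappa_k-\tilde\kappa_k)(y_1)\big| .$$
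From now on $\kappa_k$ refers to the true pair. Put $d_1=0$ and $d_k=(\kappa_k-\tilde\kappa_k)(y_1)=O(h^k)$ for $k\ge2$. Comparison with the true pair gives $|(\kappa_k-\tilde\kappa_k)(y_s)-d_k|\le C\varepsilon_0$ for $k\ge2$. By (10), (11) and the first stage,
$$|\kappa_k-\tilde\kappa_k-d_k|\le C(\varepsilon_0+h^{k-1}u)\quad\text{on }[-3,3],\qquad 1\le k\le l. \tag{12}$$
If $\nu$ is known, subtract its cumulants from $\hat\kappa_k$ and minimize $\max_{k,s}|(\hat\kappa_k-\tilde\kappa_k)(y_s)|$ instead. This gives (12) with all $d_k=0$.

*From cumulants to (9).* Define $\rho_k$ by $\sum_k\rho_kt^k/k!=\exp(\sum_{k\le l}d_kt^k/k!)$. Then $\rho_0=1$, $\rho_1=0$ and $\rho_k=O(h^k)$. For $|x|\le2$ and $|v|\le h$ put
$$W=M(x+v+Z)-M(x),\qquad \tilde W=\tilde M(x+v+\tilde Z)-M(x),\qquad T=\tilde M(x)-M(x).$$
All three are $O(h)$, because $u\le2h$.

The $k$-th moment is a polynomial in the cumulants. When the cumulant of each order $a$ is $O(h^a)$, the derivative of this polynomial in the $a$-th cumulant is $O(h^{k-a})$. Hence (12) gives
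$$EW^k=\sum_{a=0}^k\binom ka\rho_{k-a}E\tilde W^a+O(\varepsilon_0+h^{k-1}u).$$
Integrate in $v$ against $\chi_{\tilde\psi}$. The left side becomes $\Gamma_k(x)$. By Taylor's formula and (3), $E\tilde W^a$ becomes $T^a+O(h^{p+a-1})$ for $a\ge1$. Therefore
$$T=\Gamma_1(x)+O(\varepsilon_0+u),\qquad \Gamma_k(x)=\rho_k+O\big(\varepsilon_0+h^{k-1}(u+|T|)\big).$$
Finally, for $k\ge2$ we have $h^{k-1}b^p\le h^{p+k-1}+b^{p+1}$, and $b^{p+1}=n^{-1/2}$. This proves (9) with $\varepsilon=C\varepsilon_0$. ∎

The next lemma is deterministic and is the main step. When $M$ is nearly linear, (9) does not force the moments $c_i$ to be small. We show that it still controls their products with the derivatives of $M$. The tools are a dyadic frequency decomposition and the absorption argument familiar from interior estimates for elliptic equations.

**Lemma 3.** *If $M\in\mathcal M_0$ and (9) holds with some $\varepsilon>0$, then $\sup_\Theta|\Gamma_1|\le C\,r(\varepsilon,h)$.*

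*Proof.* Write $r=r(\varepsilon,h)$ and $m=2l$.

*Step 1: smoothing.* Let $F$ be the convolution of $M$ with a smooth compactly supported kernel of width $h$, unit mass and zero moments of orders $1,\dots,l$. Then $F$ satisfies (1) with constant $C$, and
$$|F-M|\le Ch^p,\qquad F'\ge s^-/2,\qquad h^a|F^{(a)}|\le Ch^{\min(a,p)}\quad(1\le a\le m).$$
For $|z|\le2h$ we have $M(x+z)-M(x)=\sum_{a=1}^mF^{(a)}(x)z^a/a!+O(h^p)$. In the $k$-th power of this sum, a term of degree $i$ is $O(h^{\min(i,\,p+k-1)})$. So for $1\le k\le l$,
$$\Gamma_k=G_k+O(h^{p+k-1}),\qquad G_k=\sum_{i=k}^mc_i\sum_{\substack{a_1+\dots+a_k=i\\ a_s\ge1}}\ \prod_{s=1}^k\frac{F^{(a_s)}}{a_s!}. \tag{13}$$

For $1\le t\le2$ let $\|\cdot\|_t$ be the uniform norm on $[-t,t]$. Let $V(t)$ be the oscillation of $F'$ on this interval, and put
$$S_i(t)=\sum_{a=2}^i\|F^{(a)}\|_t,\qquad U(t)=h^p+\sum_{i=2}^m|c_i|S_i(t).$$
The terms with $i>l$, both here and in $G_k$, are $O(h^p)$. Since $\|\Gamma_1\|_t\le CU(t)$, it suffices to prove $U(1)\le Cr$. From (9),
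$$\|G_k-\rho_k\|_t\le\varepsilon+Ch^{k-1}U(t),\qquad 2\le k\le l. \tag{14}$$
Below we omit the argument $t$ when it is fixed.

We use the Landau–Kolmogorov inequality in the form
$$\|f^{(a)}\|_t\le C\|f\|_t^{1-a/q}\Big(\sum_{s=0}^q\|f^{(s)}\|_t\Big)^{a/q},\qquad 0\le a\le q .$$
Consider a product $\Pi$ of boundedly many factors $F^{(a_s)}$, with all $a_s\ge1$ and at least one $a_s\ge2$. Call $\sum_s(a_s-2)_+$ its *weight*. Since $F'$ and $F''$ are bounded, the inequality for $f=F''$ gives
$$\|\Pi\|_t\le CS_i\quad\text{if the weight of }\Pi\text{ is at most }i-2. \tag{15}$$
For $f=F'-F'(0)$, together with Young's inequality, it gives
$$S_{i-1}\le\eta S_i+C\eta^{-l}V,\qquad 3\le i\le l,\quad 0<\eta\le1. \tag{16}$$

*Step 2: a bound for low frequencies.* The first term of $G_k$ is $c_k(F')^k$, whose oscillation is at least $c|c_k|V$. For $k\ge2$, each product in (13) with $i>k$ has weight at most $i-3$. So (14) and (15) give
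$$|c_k|V\le C(r+hU)+C\sum_{i=k+1}^l|c_i|S_{i-1},\qquad 2\le k\le l .$$
It follows that, for a constant $\mu$ and all $0<\eta\le1$,
$$c_*V\le\eta U+C\eta^{-\mu}(r+hU). \tag{17}$$
Indeed, such a bound holds for $|c_l|V$. To obtain it for $|c_k|V$ by downward induction, apply (16) with $c\eta$, and then the bounds for $i>k$ with a sufficiently small multiple of $\eta^{l+1}$.

*Step 3: a differential system.* For $1\le k\le J$ put
$$D_k(w)=\sum_{i=k+1}^m\frac{c_iw^i}{(i-k)!},\qquad \partial=\frac{d}{dx}.$$
Differentiate $G_{k+1}$ exactly $k$ times. The products with only one factor of order at least two add up to $(k+1)(F')^kD_k(\partial)F$. Every other product multiplying $c_i$ has weight at most $i-3$, and one more differentiation raises the weight by at most one. By (15),
$$D_k(\partial)F=\frac{\partial^k(G_{k+1}-\rho_{k+1})}{(k+1)(F')^k}+E_k,\qquad \|E_k\|_t+\|E_k'\|_t\le CU. \tag{18}$$

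We need an algebraic fact, which is the counterpart of (6). Let $j\ge1$, and let $v\ne0$ and $\bar c_2,\dots,\bar c_{2j+1}$ be real. Then
$$\sum_{i=k+1}^{2j+1}\frac{\bar c_i(\iota v)^i}{(i-k)!}=0\ \text{ for }k=1,\dots,j\quad\Longrightarrow\quad\text{all }\bar c_i=0. \tag{19}$$
To see this, put $B(w)=\sum_{i=2}^{2j+1}\bar c_iw^i/i!$. The equations and their conjugates say that $B^{(k)}(\pm\iota v)=B^{(k)}(0)$ for $1\le k\le j$. Hence $B'(z+\iota v)-B'(z)$ has zeros of order $j$ at $0$ and at $-\iota v$. Its degree is at most $2j-1$, so it vanishes. Thus $B'$ is constant, and $B=0$.

*Step 4: frequencies at which the system can be inverted.* Let $A(\omega)=\max_{2\le i\le l}|c_i|\omega^i$. Call $\omega\ge1$ *active* if $A(\omega)>\Lambda r\omega^p$. The large constant $\Lambda$ will be fixed in Step 6, and until then no constant depends on it.

The quantity $A(\omega)\omega^{-p}$ is multiplied by at most $2^{-\alpha}$ when $\omega$ doubles. Summing over powers of two, we get
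$$\sum_{\omega\ \text{inactive}}A(\omega)\omega^{-p}\le C\Lambda r. \tag{20}$$

Let $\omega$ be active. Since $r\ge h^p$, we have $\Lambda\le C\max_{2\le i\le l}(h\omega)^{i-p}$. For large $\Lambda$ this implies
$$h\omega\le C\Lambda^{-1/(p-2)}<1. \tag{21}$$
Let $j=j(\omega)$ be the largest of $0,\dots,J$ with $\varepsilon\omega^j\le r$. We claim that
$$(h\omega)^{2j+2}\le r\omega^p. \tag{22}$$
If $j=J$, this follows from $2J+2\ge p$ and (21). If $j<J$, then $\varepsilon\omega^{j+1}>r_{j+1}$, so $\omega>\omega_{j+1}$. Since $2j+2<p$, formula (5) gives $h^{2j+2}\omega^{2j+2-p}\le r_{j+1}$, as required.

Put $A^*=\max_{2\le i\le m}|c_i|\omega^i$ and $\bar c_i=c_i\omega^i/A^*$. By (21) and (22), $|\bar c_i|\le C/\Lambda$ for $i\ge2j+2$. So for large $\Lambda$ we have $j\ge1$ and $\max_{2\le i\le2j+1}|\bar c_i|=1$.

The polynomials $\ell_k(v)=D_k(\iota\omega v)/A^*$ have bounded coefficients. By (19) and compactness, for large $\Lambda$,
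$$\sum_{k=1}^j|\ell_k(v)|^2\ge c,\qquad \tfrac12\le|v|\le2. \tag{23}$$

*Step 5: an interior estimate.* Let $1\le t-d<t\le2$. Multiply $F(x)-F(0)-F'(0)x$ by a cutoff supported in $[-t,t]$, equal to one for $|x|\le t-d/2$, with $a$-th derivative $O(d^{-a})$. The resulting function $f$ satisfies, on $\mathbf R$,
$$|f|\le CV,\qquad |D_k(\partial)f|\le Cd^{-m}U .$$
Also $f^{(l)}$ is $\alpha$-Hölder with constant $Cd^{-m}$.

Fix a smooth even $\vartheta$ with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\vartheta_1(v)=\vartheta(v)-\vartheta(2v)$. For a power of two $\Omega\ge1/d$ write
$$f=f_{\rm low}+\sum_{\omega=2\Omega,4\Omega,\dots}f_\omega,$$
where the terms have Fourier multipliers $\vartheta(\cdot/\Omega)$ and $\vartheta_1(\cdot/\omega)$. Let $2\le a\le i\le l$. The kernel of $\vartheta_1$ has zero moments, so Taylor's formula gives the second of the bounds
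$$|c_if_{\rm low}^{(a)}|\le C\Omega^lc_*V,\qquad |c_if_\omega^{(a)}|\le Cd^{-m}A(\omega)\omega^{-p}; \tag{24}$$
the first follows from $|f|\le CV$. We use the second bound for inactive $\omega$.

For active $\omega$ write
$$c_if_\omega^{(a)}=\sum_{k=1}^jH_k*D_k(\partial)f,\qquad \hat H_k(\omega v)=\frac{c_i(\iota\omega v)^a}{A^*}\cdot\frac{\vartheta_1(v)\overline{\ell_k(v)}}{\sum_{s=1}^j|\ell_s(v)|^2}.$$
By (23), the last expression is a smooth function of $v$, supported in $1/2\le|v|\le2$, with uniformly bounded derivatives. Hence $\int H_k=0$ and
$$|H_k^{(q)}(y)|\le C\omega^{q+1}(1+\omega|y|)^{-3},\qquad 0\le q\le l .$$
The truncated kernel $H(y)=H_k(y)\vartheta(4y/d)$ is supported in $[-d/2,d/2]$, and
$$\int|H_k-H|+\Big|\int H\Big|\le\frac C{\omega d},\qquad \int|yH(y)|\,dy\le\frac C\omega,\qquad \int|H^{(q)}|\le C\omega^q .$$

Fix $|x|\le t-d$. Replacing $H_k$ by $H$ costs at most $Cd^{-m-1}U/\omega$. In the convolution with $H$ we may replace $D_k(\partial)f$ by $D_k(\partial)F$ and use (18).

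In the first term of (18), integrate by parts $k$ times. The function $(F')^{-k}$ has $k$ bounded derivatives, since $k+1\le l$. By (14), this term contributes at most $C\omega^k(\varepsilon+h^kU)$. For the second term, subtracting and adding $E_k(x)$ gives the bound $CU/(\omega d)$. Therefore
$$|c_if_\omega^{(a)}(x)|\le C\big(\varepsilon\omega^{j(\omega)}+h\omega U+d^{-m-1}U/\omega\big). \tag{25}$$

For each fixed $j\ge1$, the terms $\varepsilon\omega^j$ with $j(\omega)=j$ grow geometrically and do not exceed $r$. Their sum is at most $2r$. Also $f^{(a)}=F^{(a)}$ for $|x|\le t-d$. Summing (24) and (25), with the help of (20) and (21), we obtain
$$U(t-d)\le C\Lambda d^{-m}r+C\big(\Lambda^{-1/(p-2)}+d^{-m-1}\Omega^{-1}\big)U(t)+C\Omega^lc_*V(t).$$

*Step 6: absorption.* Fix $\Lambda$ large, and take $\Omega$ of order $d^{-m-1}$ with a large constant factor. Apply (17) with $\eta$ a small multiple of $\Omega^{-l}$. For a constant $\mu'$ this gives
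$$U(t-d)\le\big(\tfrac14+Cd^{-\mu'}h\big)U(t)+Cd^{-\mu'}r .$$
Put $t_s=2-1/s$ and $s_0=\lceil p\log_2(1/h)\rceil$. If $h_0$ is small, then for all $1\le s\le s_0$,
$$U(t_s)\le\tfrac12U(t_{s+1})+C(s+1)^{2\mu'}r .$$
Since $U(2)\le C$, iteration gives
$$U(1)\le C2^{-s_0}+Cr\sum_{s\ge1}2^{-s}(s+1)^{2\mu'}\le Cr .\qquad∎$$

*Proof of Theorem 2.* For $n<4$ take $\hat\theta=0$. Otherwise choose $\tilde\psi$ by Lemma 2, run (4) for $N=\lfloor n/2\rfloor$ steps with new measurements, and put $\hat\theta=x_{N+1}$. Lemma 1 applies conditionally on the earlier measurements.

For $\varepsilon\ge n^{-1/2}$, formula (5) gives $r(\varepsilon,h)\le\varepsilon\sqrt n\,r(n^{-1/2},h)$. Part 1 now follows from Lemmas 1–3.

For the other parts, Taylor's formula gives on $[-2,2]$
$$|\Gamma_1|\le C(c_*+h^p),\qquad \Gamma_k=c_k(M')^k+O\Big(h^p+\sum_{k<i\le l}|c_i|\Big).$$
If $\psi$ is known, take $\tilde\psi=\psi$ instead of using Lemma 2, so that $c_*=0$.

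If $\nu$ is known, use (9) with $\rho_k=0$ and $M'\ge s^-$. If $M\in\mathcal M_1$, compare (9) at $x=\theta$, where $M'=0$, and at $x=\theta+1$, where $M'\ge s^-$. In both cases
$$|c_k|\le C\Big(\varepsilon+h^p+hc_*+\sum_{k<i\le l}|c_i|\Big),\qquad 2\le k\le l .$$
Downward induction and the smallness of $h_0$ give $c_*\le C(\varepsilon+h^p)$. Part 2 follows from Lemma 1. Part 3 follows from the same lemma with $\delta=\max(h,n^{-1/(2p)})$. ∎

Theorems 1 and 2 show that $r(n^{-1/2},h)$ is the minimax order for the root, and each of its terms is needed. Put $h=n^{-1/(2q)}$. Then $r_j\ge r_{j-1}$ exactly when
$$q\ge q_j=4j-2-2j(j-1)/p,$$
and $h^p\ge r_J$ exactly when $q\ge p+J$. Since $2=q_1<\dots<q_J<p+J$, the terms $r_0,\dots,r_J,h^p$ dominate in turn. For $p=5$ the regimes are as follows.

| Amplitude | Minimax error |
|---|---|
| $h\le n^{-1/4}$ | $n^{-1/2}$ |
| $n^{-1/4}\le h\le n^{-5/52}$ | $n^{-3/8}h^{1/2}$ |
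| $n^{-5/52}\le h\le n^{-1/14}$ | $n^{-1/6}h^{8/3}$ |
| $n^{-1/14}\le h\le h_0$ | $h^5$ |

At $h=n^{-1/(2p)}$ the minimax error has order $n^{-\beta_p}$, where
$$\beta_p=\frac12-\max_{0\le j\le J}\frac{j(p-2j)}{2p(p-j)} .$$
The maximum of $x(1-2x)/(1-x)$ on $[0,1/2]$ is $3-2\sqrt2$. Hence $\sqrt2-1\le\beta_p<1/2$ for every $p>2$, and $\beta_p\to\sqrt2-1$ as $p\to\infty$. So at this amplitude the order $n^{-1/2}$ survives the loss of the perturbation values and of either one of the two laws. When both laws are unknown, no sequential procedure retains it uniformly over the class.
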